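# On Generalization beyond the Training Sample for Wasserstein Generative Models on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees for a generative network trained under the Wasserstein-1 loss stop at $n^{-1/d}$, the error of the training set itself. They cannot distinguish a generator that learns from one that copies. We prove that the trained generator is asymptotically closer to the data distribution than its training set is. Suppose the data have a density bounded above and below on a compact manifold of dimension $d\ge3$. Then the error is $o(n^{-1/d})$ for every generator class with metric entropy $o(n)$ and approximation error $o(n^{-1/d})$. Neither the generators nor the density need be smooth, and the entropy threshold is exact. For ReLU networks constrained only in size and $\beta$-Hölder densities, $0<\beta\le 1$, the error is $O(n^{-1/d-c\beta/d^2})$. The order $1/d^2$ of this gain is optimal for general classes. The proof rests on a quantitative Pompeiu property of the cells of random optimal transport.

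## 1 Introduction

A deep generative model represents a distribution as the image $g_\sharp\rho$ of a simple distribution $\rho$ under a neural network $g$. In Wasserstein training (Arjovsky et al., 2017), one observes independent samples $X_1,\dots,X_n$ from $Q$, forms their empirical distribution $Q_n$, and computes

$$\hat g_n\in\operatorname*{argmin}_{g\in\mathcal G}W_1(g_\sharp\rho,Q_n),\qquad W_1(\mu,\mu')=\sup_{\operatorname{Lip}f\le1}\int f\,d(\mu-\mu').\tag{1}$$

Dahal et al. (2022) studied (1) when $Q$ has a density bounded above and below on a $d$-dimensional manifold in $\mathbb R^D$. For ReLU networks they proved the rate $n^{-1/(d+\delta)}$ for every $\delta>0$. Their argument uses the triangle inequality

$$W_1((\hat g_n)_\sharp\rho,Q)\le\inf_{g\in\mathcal G}W_1(g_\sharp\rho,Q)+2W_1(Q_n,Q).\tag{2}$$

For $d\ge3$ the last term has order $n^{-1/d}$, which is also the error of a generator that replays the training set. One aim of their construction was a generator that does not memorize. No bound derived from (2) can show that training finds such a generator. This leaves two questions.

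**Q1:** *Does the Wasserstein distance to a sample of size $n$ identify $Q$ at scales finer than the sample spacing $n^{-1/d}$?*

**Q2:** *Is the estimator (1), with no constraint other than the size of the network, closer to $Q$ than its training set? How large may the class be?*

Theorem 1 answers Q1: every distribution whose expected loss is nearly that of $Q$ lies within $o(n^{-1/d})$ of $Q$. Theorems 2 and 3 answer Q2: the estimator improves on its training set whenever the class approximates $Q$ well enough and has entropy $o(n)$, and this can fail at entropy $\delta n$ for any $\delta>0$.

The difficulty is that an unconstrained network can output atoms, curves, or stripes finer than the sample spacing, and the loss must detect all of them. We show that a distribution with nearly minimal loss gives almost the correct mass to most translates of suitable optimal transport cells. We then show that no frequency is invisible to these cells. For this we use two nearly coincident sample points. Rotating the pair rotates the interface between their cells while the union of the cells stays almost fixed, which changes a prescribed Fourier coefficient by a definite amount.

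## 2 Preliminaries

**Notation.** Throughout, $d\ge3$ and $h=n^{-1/d}$. We write $|x|$ for the Euclidean norm, $|A|$ for volume, $|\nu|$ for total variation, and $B(x,r)$ for a ball in $\mathbb R^d$. Positive constants $c,C$ may change from line to line. They depend only on $d$ in statements about $\mathbb R^d$, and otherwise also on the manifold and the density bounds. All distributions have finite first moment, and all optimizers are chosen measurably.

### 2.1 Riemannian Geometry

Let $\mathcal M\subset\mathbb R^D$ be a smooth compact $d$-dimensional submanifold without boundary, with reach $\tau>0$. On a geodesic ball of small radius $r$ about $z$, the map $\exp_z^{-1}$ changes Euclidean distances and volumes by factors $1+O(r)$. If $\tilde x$ is at distance $b<\tau$ from $\mathcal M$ and $x$ is its projection, then Federer (1959, Theorem 4.18) gives

$$|\tilde x-y|^2\ge b^2+(1-b/\tau)|x-y|^2\qquad(y\in\mathcal M).\tag{3}$$

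### 2.2 Optimal Transport Theory

Fix nested partitions $\mathcal A_j$ of $\mathcal M$ into at most $C2^{jd}$ sets of diameter at most $C2^{-j}$. For a signed measure $\nu$ of total mass zero and a 1-Lipschitz $f$, telescoping gives the standard bound (see Weed and Bach, 2019)

$$\int f\,d\nu\le C\sum_{j\le J}2^{-j}\sum_{A\in\mathcal A_j}|\nu(A)|+C2^{-J}|\nu|(\mathcal M).\tag{4}$$

If $\nu$ is a centered average of $k$ i.i.d. random probability measures, the inner sum has expectation at most $C2^{jd/2}k^{-1/2}$, by Cauchy–Schwarz.

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$. We call its points *sites* and put $\nu_\Pi=\mathrm{Leb}-\Pi$. The same telescoping shows that, for any Borel subset $A$ of a cube of side $m\ge1$,

$$\mathbb E\sup\Big\{\int_Af\,d\nu_\Pi:\ \operatorname{Lip}f\le1,\ |f|\le m\text{ on }A\Big\}\le Cm^d.\tag{5}$$

For a 1-Lipschitz $f$, define the *gap*

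$$\gamma_f(x,y)=|x-y|-f(x)+f(y)\ge0.$$

On an open cube $K$, maximize $\int f\,d\nu_\Pi$ over 1-Lipschitz functions vanishing outside $K$. Apply Kantorovich duality with $\partial K$ collapsed to a point. It provides a plan $\pi_K$ on $\bar K\times\bar K$ whose marginals agree in $K$ with $\mathrm{Leb}$ and $\Pi$, and which satisfies, for every admissible $f$,

$$\int\gamma_f\,d\pi_K=\max_{f'}\int f'\,d\nu_\Pi-\int f\,d\nu_\Pi.\tag{6}$$

The maximizers form a compact lattice, so there is a largest one.

Now place a grid of cubes of side $m\ge1$ with uniformly random position and orientation, independently of $\Pi$. Let $F_m$ be the largest maximizer in each cube. Then $F_m$ is 1-Lipschitz, $|F_m|\le m$, and the law of $(\Pi,F_m)$ is invariant under isometries. If $\underline\alpha(m)$ denotes the expected maximum per unit volume, then for bounded Borel sets $A$,

$$\mathbb E\int_AF_m\,d\nu_\Pi=\underline\alpha(m)|A|.\tag{7}$$

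Put $\alpha=\sup_{m\ge1}\underline\alpha(m)$, which is finite by (5).

**Lemma 1.** *For distinct $y,y'\in B(0,R)$ and an interval $I$,*
$$\big|\{x\in B(0,R):|x-y|-|x-y'|\in I\}\big|\le CR^d|I|/|y-y'|.$$

*Proof.* Put $t=|x-y|$ and $t'=|x-y'|$, and let $\varrho$ be the distance from $x$ to the line through $y,y'$. After integrating out rotations about that line, the volume element is $c\,\varrho^{d-3}tt'|y-y'|^{-1}dt\,dt'$. Here $\varrho,t,t'\le2R$, and the admissible pairs $(t,t')$ have area at most $2R|I|$. ∎

## 3 Main Results

We work in the setting of Dahal et al. (2022).

**Assumption 1.** $\mathcal M\subset\mathbb R^D$ is a smooth compact submanifold without boundary, of dimension $d\ge3$.

**Assumption 2.** $Q$ has a density $q$ with respect to volume on $\mathcal M$, and $0<q_-\le q\le q_+<\infty$.

By a volume bound, every measure with $k$ atoms is at distance at least $ck^{-1/d}$ from $Q$. With (4), this gives $ch\le\mathbb EW_1(Q_n,Q)\le Ch$. We measure the roughness of $q$ by

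$$\omega(t)=t^{-d}\iint_{d_{\mathcal M}(x,z)\le t}|q(x)-q(z)|\,dx\,dz,\qquad\omega_n=\sqrt h+\sup_{t\le\sqrt h}\omega(t),\qquad\epsilon_n=\omega_n^{1/32}.$$

Continuous functions are dense in $L^1$, so $\epsilon_n\to0$ for **every** density. Define the expected loss and its normalized excess by

$$\mathcal L_n(P)=\mathbb EW_1(P,Q_n),\qquad\Delta_n(P)=\frac{\mathcal L_n(P)-\mathcal L_n(Q)}h.$$

Finally, put $\Gamma=\alpha\int_{\mathcal M}q^{1-1/d}$ and $\Phi(t)=t^{1/(1568d)}+t$. We have not optimized numerical constants.

**Theorem 1 (Identification below the Sample Spacing).** *Under Assumptions 1 and 2, $|\mathcal L_n(Q)/h-\Gamma|\le C\epsilon_n$. Moreover, every distribution $P$ on $\mathbb R^D$ satisfies*
$$\Delta_n(P)\ge-C\epsilon_n,\qquad W_1(P,Q)\le Cn^{-1/d}\,\Phi\big(\Delta_n(P)_++\epsilon_n\big).$$

This answers Q1. To answer Q2, let $\mathcal P$ be any class of distributions on $\mathbb R^D$, such as $\{g_\sharp\rho:g\in\mathcal G\}$. Say that $\mathcal P$ has *entropy at most $N$* if it is covered by $e^N$ balls of $W_1$-radius $1/n$. Let $\hat P_n$ minimize $W_1(\cdot,Q_n)$ over $\mathcal P$.

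**Theorem 2 (Statistical Guarantee for Arbitrary Generators).** *Under Assumptions 1 and 2, if $\mathcal P$ has entropy at most $N\in[1,n]$, then*
$$\mathbb EW_1(\hat P_n,Q)\le Cn^{-1/d}\,\Phi\Big(n^{1/d}\inf_{P\in\mathcal P}W_1(P,Q)+(N/n)^{\frac12-\frac1d}+\epsilon_n\Big).$$
*In particular, the error is $o(n^{-1/d})$ if $N=o(n)$ and the approximation error is $o(n^{-1/d})$.*

The theorem applies to the network class $\mathcal G_{\rm NN}(L,p,\kappa)$ of Dahal et al. In that class each coordinate of $g:\mathbb R^{d+1}\to\mathbb R^D$ is a ReLU network with depth at most $L$, width at most $p$, and parameters bounded by $\kappa$. The distribution $\rho$ is uniform on $(0,1)^{d+1}$.

**Corollary 1.** *Suppose also that $\omega(t)\le At^\beta$ with $0<\beta\le1$, as holds for $\beta$-Hölder densities. Take $L=\lceil C_0\log n\rceil$, $p=\lceil C_0n^{(1-\beta/d)/2}\rceil$ and $\kappa=C_0$, with $C_0$ large depending on $\mathcal M$. Then the estimator (1) over $\mathcal G_{\rm NN}(L,p,\kappa)$ satisfies*
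$$\mathbb EW_1((\hat g_n)_\sharp\rho,Q)\le Cn^{-\frac1d-\frac{c_0\beta}{d^2}},$$
*where $c_0>0$ is an absolute constant and $C$ may also depend on $A$, $\beta$ and $C_0$.*

This rules out copying. The distance to the nearest training point is a 1-Lipschitz function. After multiplication by $n^{1/d}$, its laws under the trained generator and under $Q$ therefore differ by $o(1)$ in expected $W_1$. Generated points are asymptotically as far from the training set as fresh data are.

**Theorem 3 (Limits of Wasserstein Learning).** *Under Assumptions 1 and 2:*

*(a) For every $\delta>0$ there are finite classes $\mathcal P_n\ni Q$ with $\log\#\mathcal P_n\le\delta n$ and $\liminf_n n^{1/d}\,\mathbb EW_1(\hat P_n,Q)>0$.*

*(b) For every $n$ and $t\in(0,1]$ there is $P$ with $W_1(P,Q)\ge cth$ and $\Delta_n(P)\le Ct^{d/2}$.*

*(c) If $d\ge7$ and $Q$ is uniform on the unit sphere, there are two-element classes $\mathcal P_n\ni Q$ with $\mathbb EW_1(\hat P_n,Q)\ge cn^{-1/d-4/d^2}$ for large $n$.*

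By (a), the condition $N=o(n)$ is exact for every $Q$. By (b), the best exponent in $\Phi$ has order $1/d$. By (c), the best rate exponent valid for general classes and smooth densities is $1/d+\Theta(1/d^2)$.

**Noisy samples.** Suppose training uses $X_i+\xi_i$, where $\mathbb E|\xi_i|^2\le V_\xi$, and stops within $\epsilon_{\rm opt}$ of the minimum. Then Theorem 2 holds with $n^{1/d}(\sqrt{V_\xi}+\epsilon_{\rm opt})$ added inside $\Phi$; see Section 4.4.

**Comparison to Related Works.** The Wasserstein bounds of Schreuder et al. (2021), Dahal et al. (2022), Huang et al. (2022), Chakraborty and Bartlett (2024) and Wang et al. (2025) do not improve on the empirical rate. Divol (2022), Tang and Yang (2023) and Stéphanovitch et al. (2024) obtain the minimax rate $n^{-(\beta+1)/(2\beta+d)}$ for smooth densities, up to logarithms. That rate is faster than Corollary 1, but their estimators smooth the sample or restrict the discriminator. Our results concern the unmodified estimator (1), whose ability to generalize was questioned by Arora et al. (2017) and Stanczuk et al. (2021). Bernton et al. (2019) analyze it for parametric models, leave the multivariate rate open, and suggest a bias of order $n^{-1/d}$. We know of no earlier $o(n^{-1/d})$ bound for (1) over unconstrained generators.

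The asymptotics of $\mathcal L_n(Q)$ go back to Dobrić and Yukich (1995). Boundary versions of the transport cost appear in Barthe and Bordenave (2013) and Dereich et al. (2013), and Huesmann and Wachtel (2026) proved that the resulting constants agree. Lemma 2 is a version of that equality for linear cost, with the polynomial error we need. Its selection of one macroscopic profile follows the approach used for random surfaces (Cohn et al., 2001). Recovering a measure from its mass on congruent sets is the Pompeiu problem (Brown et al., 1973), and the quantitative Fourier approach comes from discrepancy theory (Beck, 1987).

## 4 Proof of Main Results

### 4.1 Proof of Identification Theory in Theorem 1

We prove four lemmas in $\mathbb R^d$ and then pass to the manifold. The first compares $\underline\alpha$ with the value without boundary conditions,

$$\overline\alpha(\ell)=\frac1{|B(0,\ell)|}\,\mathbb E\sup\Big\{\int_{B(0,\ell)}f\,d\nu_\Pi:\operatorname{Lip}f\le1,\ f(0)=0\Big\}.$$

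We will use the following consequence of a change of variables. For a 1-Lipschitz $\phi$ and a ball $B$,

$$\Big|\int_B\big(\phi(z+x)+\phi(z-x)-2\phi(z)\big)dz\Big|\le|x|\,|B\triangle(B+x)|.\tag{8}$$

**Lemma 2.** *For $m,\ell\ge1$, we have $\underline\alpha(m)\ge\alpha-Cm^{-1/7}$ and $\overline\alpha(\ell)\le\alpha+C\ell^{-1/8}$.*

*Proof.* We may assume $\ell$ is large. Put $B=B(0,\ell)$, $m=\ell^{7/8}$ and $r=\ell^{3/4}$.

**Step 1: Fixing a profile.** The functions in the definition of $\overline\alpha(\ell)$ have an $r$-net in the supremum norm with logarithmic size at most $C(\ell/r)^d$. For $\chi$ in the net, let $Z_\chi$ be the supremum restricted to $|f-\chi|\le r$.

Adding a site changes $Z_\chi$ by at most $\ell$. Thus McDiarmid's inequality applies given the number of sites, and the conditional mean is $\ell$-Lipschitz in that number. Hence

$$\mathbb E\max_\chi(Z_\chi-\mathbb EZ_\chi)\le C\ell\cdot\ell^{d/2}(\ell/r)^{d/2}\le C\ell^{d-1/8}.$$

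Some deterministic $\chi$ therefore has $\mathbb EZ_\chi\ge|B|(\overline\alpha(\ell)-C\ell^{-1/8})$. Let $f(\cdot\,;\Pi)$ attain $Z_\chi$.

**Step 2: Averaging the profile away.** Let $K=[-m/2,m/2]^d$ and $B'=B(0,\ell-\sqrt d\,m)$. For $x\in K$ set

$$\bar f(x)=\frac1{2|B'|}\sum_\pm\int_{B'}\big(f(z\pm x;\,z\pm\Pi)-\chi(z)\big)\,dz.$$

This function is 1-Lipschitz, and (8) gives $|\bar f|\le r+Cm^2/\ell\le Cr$. By invariance of $\Pi$,

$$\mathbb E\int_K\bar f\,d\nu_\Pi=\frac1{|B'|}\int_{B'}\mathbb E\int_{(z+K)\cap B}f\,d\nu_\Pi\,dz.$$

The last integral, extended to all $z\in\mathbb R^d$, equals $m^d\mathbb EZ_\chi$. The additional contributing values of $z$ have volume at most $C\ell^{d-1}m$. Each contributes at most $Cm^d$, by (5) applied after subtracting a value of $\chi$. Thus $\mathbb E\int_K\bar f\,d\nu_\Pi\ge m^d(\overline\alpha(\ell)-C\ell^{-1/8})$.

Clip $\bar f$ between $\pm\operatorname{dist}(\cdot,K^c)$ to make it admissible. The change is 2-Lipschitz, bounded by $Cr$, and supported within $Cr$ of $\partial K$. By (5) on cubes of side $r$, it costs at most $Cm^{d-1}r$. We obtain

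$$\overline\alpha(\ell)\le\underline\alpha(m)+C\ell^{-1/8},\tag{9}$$

which proves the second claim.

**Step 3: Iterating.** Applying (7) on $B$ and subtracting $F_{m'}(0)$ gives $\underline\alpha(m')\le\overline\alpha(\ell)+Cm'\ell^{-d/2}$. With (9), it follows that $\underline\alpha(m')\le\underline\alpha(m)+Cm^{-1/7}$ for all $m'\le\ell^{5/4}=m^{10/7}$. Iterate along $m,m^{10/7},m^{100/49},\dots$. The errors sum to at most $Cm^{-1/7}$, which proves the first claim. ∎

The next lemma controls transport distances near two planted sites. Call the grid, together with the sites outside $B(0,1)$, the *environment*.

**Lemma 3.** *There are constants $m_0$ and $R\ge1$ such that, for every sufficiently large multiple $m$ of $m_0$, the environment is good with probability at least $1/2$, in the following sense.*

*(i) $B(0,5R)$ contains at most $C$ sites and lies inside one cube of the grid.*

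*(ii) Put any two sites, possibly coincident, in $B(0,1)$, and let $f$ be the resulting function $F_m$. Suppose $\gamma_f(x,y)\le1$. If one of $x,y$ lies in $B(0,1)$, the other lies in $B(0,R)$. If one lies in $B(0,R)$, the other lies in $B(0,5R)$.*

*Proof.* Let $\pi$ be the sum of the plans $\pi_K$ over the $m$-grid, and define $F_{m_0}$ on the refined grid. Let $\Xi_1$ and $\Xi_2$ be the first marginals of $|x-y|\,\pi$ and $\gamma_{F_{m_0}}\pi$. By (6) and Lemma 2, these stationary random measures have intensities at most $\alpha$ and $Cm_0^{-1/7}$.

Wiener's maximal inequality states that $\mathbb P(\sup_r r^{-d}\,\Xi(B(0,r))>t)\le C\iota/t$ for a stationary random measure $\Xi$ of intensity $\iota$. Hence there is $A=A(d)$ such that, conditionally on $\Pi(B(0,1))=2$, the following holds with probability at least $1/2$. The origin is at distance at least $m/A$ from the boundary of its cube, and for all $r>0$,

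$$(\Pi+\Xi_1+m_0^{1/7}\Xi_2)(B(0,r))\le Ar^d.$$

So, with probability at least $1/2$, the environment admits a *reference* placement of two sites with these properties. Fix it, together with its $\pi$ and $F_{m_0}$.

Let $f$ correspond to any other placement. Moving the two sites changes the objective of each admissible function by at most 4, so (6) gives $\int\gamma_f\,d\pi\le8$. The function $G=f-F_{m_0}$ is 2-Lipschitz, vanishes on the boundaries of the $m$-cubes, and satisfies

$$|G(x)-G(y)|\le\gamma_f(x,y)+\gamma_{F_{m_0}}(x,y).$$

Call $x$ *bad* unless $G(x)$ is within $t$ of zero, or within $t$ of $G(y)$ for some reference site $y$ with $|x-y|\le R_1$. By Markov's inequality for $\pi$, the bad points in $B(0,2r)$ have volume at most

$$Cr^d\big(R_1^{-1}+t^{-1}m_0^{-1/7}+t^{-1}r^{-d}\big).$$

Let $|x_0|=r\ge2R_1$, and consider the segment $[z,z+x_0]$ with $z$ uniform in $B(0,r/10)$. On average, at most $CR_1^{d-1}r$ sites lie within $R_1$ of it. Its image under $G$ is covered by the image of its bad part, one interval of length $2t$ for each such site, and $[-t,t]$. Thus, for some $z$,

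$$|G(z+x_0)-G(z)|\le Cr\big(R_1^{-1}+tR_1^{d-1}+t^{-1}m_0^{-1/7}+t^{-1}r^{-d}\big).$$

Choose $R_1$, then $t$, then $m_0$, then $R_0\ge2(m_0+R_1)$, so that the right side is at most $r/10$ for $r\ge R_0$. Since $|F_{m_0}|\le m_0$ and $f$ is 1-Lipschitz, we get $|f(x_0)-f(0)|\le|x_0|/2+R_0$ for every $x_0$.

Consequently $\gamma_f(x,y)\le1$ implies $\max(|x|,|y|)\le3\min(|x|,|y|)+4R_0+2$. Take $R=4R_0+6$ and $m>5RA$. ∎

For $m$ as in Lemma 3, write $\gamma=\gamma_{F_m}$. The *cell* of a site $y$ is $S(y)=\{x:\gamma(x,y)=0\}$. Given $\Lambda\ge1$, call $y$ *regular* if $S(y)\subset B(y,2R)$, $|S(y)|=1$, and

$$|\{x:0<\gamma(x,y)\le t\}|\le C_1\Lambda^4t\qquad(0<t\le1),\tag{10}$$

where $C_1=C_1(d)$ is large. Write $\widehat S(\xi)=\int_Se^{-i\xi\cdot x}dx$. The following Pompeiu property is the main step.

**Lemma 4.** *For every $|\xi|\le\Lambda$, the regular sites with $|\widehat{S(y)}(\xi)|\ge c\Lambda^{-2}$ have intensity at least $c\Lambda^{-9d}$.*

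*Proof.* Fix a good environment and a point $y\in B(0,1/4)$.

**Step 1: The cell of a double site.** Put both sites at $y$. Let $f_0$ be the resulting function and $U$ the cell of $y$. By Lemma 3, $U\subset B(0,R)$, and almost every point of $B(0,R)$ has zero gap with one of at most $C$ sites in $B(0,5R)$. Ties between distinct sites have volume zero by Lemma 1. The optimal plan therefore gives $|U|=2$.

If $x$ has zero gap with a site $y'\ne y$, then $\gamma_{f_0}(x,y)=|x-y|-|x-y'|+f_0(y)-f_0(y')$. Since $|y-y'|\ge1/2$, Lemma 1 yields

$$|\{x:0<\gamma_{f_0}(x,y)\le t\}|\le Ct\qquad(0<t\le1).\tag{11}$$

Also, $U$ contains a ball $B(y,c_1)$. Otherwise some point of that ball has zero gap with another site $y'$, so $f_0(y)-f_0(y')\ge|y-y'|-2c_1$. Every $x\in U$ then satisfies

$$|y-y'|-2c_1\le|x-y'|-|x-y|\le|y-y'|.$$

Lemma 1 gives $|U|\le Cc_1$, a contradiction for small $c_1$.

Put $e(x)=(x-y)/|x-y|$. For a unit vector $u$, define

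$$U_u=\{x\in U:u\cdot e(x)\ge b(u)\},\qquad\text{with }b(u)\text{ chosen so that }|U_u|=1.$$

The median $b(u)$ is unique, odd and 1-Lipschitz in $u$. Since $d\ge3$, the distribution of $u\cdot e(x)$ over $B(y,2R)$ has a bounded density. Hence $|U_u\triangle U_{u'}|\le C|u-u'|$.

**Step 2: Splitting the double site.** Now put the sites at $y_\pm=y\pm su$, with $0<s<1/4$, and let $S_\pm$ be their cells. As in Step 1, each cell lies in $B(0,R)$ and has volume 1, and the analogue of (11) holds with constant $C/s$.

The split changes each objective by at most $2s$. By (6), $f_0$ has total gap at most $4s$ under the new plan. Thus $\int_{S_+\cup S_-}\gamma_{f_0}(x,y)\,dx\le8s$, and (11) with $t=\sqrt s$ gives

$$|(S_+\cup S_-)\triangle U|\le C\sqrt s.$$

The cells $S_+$ and $S_-$ lie above and below a common level of the function

$$\frac{|x-y_-|-|x-y_+|}{2s}=\frac{2u\cdot(x-y)}{|x-y_-|+|x-y_+|},$$

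which equals $u\cdot e(x)+O(\sqrt s)$ outside $B(y,\sqrt s)$. So $S_+$ differs from a set $\{x\in U:u\cdot e(x)\ge b\}$ by volume $O(\sqrt s)$. These sets are nested in $b$, and $|S_+|=1$. Therefore

$$|S_+\triangle U_u|\le C\sqrt s.\tag{12}$$

**Step 3: Rotating the interface.** Choose $u_0$ with $b(u_0)=0$, which is possible because $b$ is odd. Let $\lambda=|\xi|$. We claim that some unit vector $u_*$ satisfies

$$|\widehat{U_{u_*}}(\lambda u_0)|\ge c\Lambda^{-2}.\tag{13}$$

If $\lambda\le1/(2R)$, every $u_*$ works, because the phase $\lambda u_0\cdot(x-y)$ has modulus at most 1 on $U$.

Otherwise put $a=1/(4R\Lambda)$ and $u_1=u_0\cos a+u'\sin a$, where $u'\perp u_0$ is a unit vector. On $E=U_{u_0}\triangle U_{u_1}$ we have $|u_0\cdot e|\le2a$, so the phase has modulus at most 1 there. It is nonnegative on $U_{u_0}\setminus U_{u_1}$ and negative on $U_{u_1}\setminus U_{u_0}$. Hence

$$\Big(\int_{U_{u_0}}-\int_{U_{u_1}}\Big)\sin\big(\lambda u_0\cdot(x-y)\big)\,dx\ \ge\ \frac\lambda2\int_E|u_0\cdot(x-y)|\,dx.$$

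If $b(u_1)\ge0$, then $E$ contains the points of $B(y,c_1)$ with $u'\cdot e\le-1/2$ and $a/8\le u_0\cdot e\le a/4$. If $b(u_1)<0$, it contains their reflections through $y$. In both cases the right side is at least $c\lambda a^2\ge c\Lambda^{-2}$. Thus (13) holds for $u_*=u_0$ or $u_*=u_1$.

**Step 4: Counting.** By isotropy we may take the direction of $\xi$ to be uniformly random. For a small constant $c_2$, suppose

$$\tfrac12c_2\Lambda^{-4}\le s\le c_2\Lambda^{-4},\qquad|u-u_*|\le c_2\Lambda^{-2},\qquad|\xi-\lambda u_0|\le c_2\Lambda^{-2}.$$

Then $y_+$ is regular, and (12) and (13) give $|\widehat{S_+}(\xi)|\ge c\Lambda^{-2}$. Given $\Pi(B(0,1))=2$, the two sites are uniform and independent of the environment. The three conditions, with a good environment and $y\in B(0,1/4)$, therefore occur with probability at least $c\Lambda^{-4d-2(d-1)-3(d-1)}\ge c\Lambda^{-9d}$. ∎

We can now prove the Euclidean form of Theorem 1.

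**Lemma 5.** *Let $B$ be a ball of radius $\ell\ge1$ and $\mu$ a deterministic finite measure on $B$. Let $\pi$ be a random measure on $B\times B$ whose marginals are dominated by $\mu$ and $\Pi$. Put*
$$\eta=\frac1\ell+\frac{\mu(B)+|B|-2\mathbb E\pi(B\times B)}{|B|},\qquad\mathcal E=\frac{\mathbb E\int|x-y|\,d\pi}{|B|}-\alpha.$$
*Then $\mathcal E\ge-C\eta^{1/8}$, and every deterministic 1-Lipschitz $\phi$ satisfies*
$$\mathbb E\int(\phi(x)-\phi(y))\,d\pi\le C|B|\,\Phi(\eta+\mathcal E_+).$$

*Proof.* The mean $\mathbb EF_m(x)$ does not depend on $x$, and $|\mu(B)-|B||\le\eta|B|$. The expected unmatched mass is at most $\eta|B|$. So (7) and Lemma 2 give, for every $m\ge1$,

$$0\le\mathbb E\int\gamma_{F_m}\,d\pi\le\big(\mathcal E+Cm^{-1/7}+2m\eta\big)|B|.\tag{14}$$

The first claim follows with $m=\eta^{-7/8}$, and is trivial if $\eta>1$.

In the second claim the left side is at most $(\alpha+\mathcal E)|B|$, so we may assume that $\bar\eta=\eta+\mathcal E_+$ is small. Define $\Lambda$ by $\bar\eta^{1/8}=\Lambda^{-28d}$, and take a multiple $m$ of $m_0$ comparable to $\bar\eta^{-7/8}$. Then

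$$\mathbb E\int\gamma\,d\pi\le C\Lambda^{-28d}|B|.\tag{15}$$

Put $\mu_0=\mu-\mathrm{Leb}|_B$.

**Step 1: Regular cells have the correct mass.** For a regular site $y\in B$, let $\pi_y$ be the measure that $\pi$ sends to $y$. Since $\pi_y\le\mu$,

$$-\mu_0(S(y))\le1-\mu(S(y))\le\big(1-\pi_y(B)\big)+\pi_y\{\gamma(\cdot,y)>t\}+\mu\{0<\gamma(\cdot,y)\le t\}.$$

By stationarity and (10), the expected number of regular $y$ with $0<\gamma(x,y)\le t$ is at most $C\Lambda^4t$ for **every** $x$. We may therefore integrate this bound against $\mu$, even if $\mu$ is singular.

Take $t=\Lambda^{-14d-2}$, sum over $y$, and use (15). Sites outside $B$ add at most $C\ell^{d-1}$ to the expected negative parts. Hence the negative parts of $\mu_0(S(y))$ have expected sum at most $C\Lambda^{2-14d}|B|$. By stationarity again, the expected signed sum is $\mu_0(B)$ times the intensity of regular sites, and so is at most $\eta|B|$. Therefore

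$$\mathbb E\sum_{y\text{ regular}}|\mu_0(S(y))|\le C\Lambda^{2-14d}|B|.\tag{16}$$

**Step 2: Inverting the cell masses.** By Campbell's formula, the left side of (16) is the integral of $\int|\mu_0(z+S)|\,dz$ against the intensity measure of the shapes $S=S(y)-y$. Lemma 4 therefore provides, for each $|\xi|\le\Lambda$, a deterministic set $S\subset B(0,2R)$ with

$$|\widehat S(\xi)|\ge c\Lambda^{-2},\qquad\|\mu_0*\mathbf 1_{-S}\|_{L^1}\le C\Lambda^{2-5d}|B|.$$

Fix a real even Schwartz function $\varphi$ of integral one with Fourier support in the unit ball, and put $\varphi_\Lambda=\Lambda^d\varphi(\Lambda\,\cdot)$. Split its Fourier transform into $C\Lambda^{3d}$ smooth pieces. Each piece is supported in a ball $B(\xi,c'\Lambda^{-2})$ with $|\xi|\le\Lambda$, and has derivatives of order $j$ bounded by $C_j\Lambda^{2j}$.

All derivatives of $\widehat{-S}$ are bounded. For small $c'$, its modulus is thus at least $c\Lambda^{-2}/2$ on that ball. The quotient of the piece by $\widehat{-S}$ has derivatives of order $j$ bounded by $C_j\Lambda^{2+2j}$. By scaling, it is the Fourier transform of a function of $L^1$ norm at most $C\Lambda^2$. Summing over the pieces gives

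$$\|\mu_0*\varphi_\Lambda\|_{L^1}\le C\Lambda^{4-2d}|B|\le C\Lambda^{-2}|B|.$$

If $\psi$ is 2-Lipschitz and $|\psi|\le\Lambda$, then $|\psi-\psi*\varphi_\Lambda|\le C/\Lambda$. Since $|\mu_0|(B)\le3|B|$, we conclude that

$$\Big|\int\psi\,d\mu_0\Big|\le C|B|/\Lambda.\tag{17}$$

**Step 3: Controlling the mean displacement.** When $|x-y|>\Lambda$, the gap of $F_{\Lambda/4}$ is at least $|x-y|/2$. So (14) gives

$$\mathbb E\int_{|x-y|>\Lambda}|x-y|\,d\pi\le C\Lambda^{-1/7}|B|.\tag{18}$$

Let $T(x)$ be the site within distance $\Lambda$ of $x$ that minimizes $\gamma(x,\cdot)$. Set $T(x)=x$ if there is no unique such site. Then $T(x)-x$ has the law of a fixed symmetric vector $Y$ with $|Y|\le\Lambda$.

Consider the event that two sites within distance $\Lambda$ of $x$ both have gap at most $t$. Its probability does not depend on $x$. Averaging over $x\in B(0,\Lambda)$ and using Lemma 1 bounds it by

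$$Ct\,\mathbb E\sum_{y\ne y'\in\Pi\cap B(0,2\Lambda)}|y-y'|^{-1}\le C\Lambda^{2d}t.$$

With $t=\Lambda^{-14d}$ and (15), we obtain $\mathbb E\pi\{|x-y|\le\Lambda,\ y\ne T(x)\}\le C\Lambda^{-2}|B|$.

The restriction of $\pi$ to $\{y=T(x)\}$ is dominated by $(\mathrm{id},T)_\sharp\mu$. By the last bound and (18), the difference has expected mass at most $C\Lambda^{-8/7}|B|$, carried by pairs at distance at most $\Lambda$. Therefore

$$\mathbb E\int(\phi(x)-\phi(y))\,d\pi\le\int\psi\,d\mu+C\Lambda^{-1/7}|B|,\qquad\psi(x)=\phi(x)-\mathbb E\phi(x+Y).$$

By (17) we may replace $\mu$ with $\mathrm{Leb}|_B$. By the symmetry of $Y$ and (8), $|\int_B\psi|\le C\Lambda^2\ell^{d-1}\le C|B|/\Lambda$. Since $\Lambda^{-1/7}=\bar\eta^{1/(1568d)}$, the lemma follows. ∎

*Proof of Theorem 1.* Convexity gives $W_1(P,Q)\le\mathcal L_n(P)$, and $\mathcal L_n(Q)\le Ch$. We may therefore assume $\omega_n$ is small. Put $\ell=\omega_n^{-1/2}$ and $r=\ell h$, so that $r\le\sqrt h$ and $\ell r\le\omega_n$.

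**Step 1: Local charts.** Let $B_z$ be the geodesic ball of radius $r$ about $z$, and let $v=\max_z|B_z|$. Put $\lambda_z=(nq(z))^{1/d}$ and $\Psi_z=\lambda_z\exp_z^{-1}$. This chart maps $B_z$ onto a ball $\tilde B_z$ of radius $\lambda_zr\asymp\ell$, and

$$\frac{|\tilde B_z|}{nv\lambda_z}=(1+O(r))\,h\,q(z)^{1-1/d}.\tag{19}$$

Adding or deleting at most $\sqrt n$ points on average turns the sample into a Poisson process of intensity $nQ$. In the chart, its intensity is $(1+O(r))q(x)/q(z)$. By thinning and adding points, we can couple it with a unit Poisson process $\Pi_z$ so that

$$\mathbb E\big|(\Psi_z)_\sharp(nQ_n)-\Pi_z\big|(\tilde B_z)+\big|(\Psi_z)_\sharp(nQ)-\mathrm{Leb}\big|(\tilde B_z)\le\delta_z|\tilde B_z|,\qquad\int\delta_z\,dz\le C\omega_n.$$

**Step 2: The loss of $Q$.** Let $\nu=Q-Q_n$. Let $\bar\nu$ be obtained from $\nu$ by spreading the mass at each $x$ uniformly over $B_x$. For a 1-Lipschitz $f$,

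$$\int f\,d\nu=\int_{\mathcal M}\int_{B_z}\frac{f(x)-f(z)}{|B_x|}\,d\nu(x)\,dz+\int f\,d\bar\nu.$$

A variance bound gives $\mathbb E|\bar\nu|(\mathcal M)\le C\ell^{-d/2}$. By (4) with $2^{-J}\asymp r$, the last term has expected supremum at most $Ch\ell^{1-d/2}$.

In the first term, replacing $|B_x|$ by $v$ costs $Cr^2\le Ch\omega_n$. The expected supremum of the inner integral is then at most $\overline\alpha(\lambda_zr)+C\ell\delta_z$ times a factor of the form (19). Lemma 2 yields

$$\mathcal L_n(Q)\le(\Gamma+C\epsilon_n)h.$$

**Step 3: The loss of an arbitrary $P$.** If $\mathcal L_n(P)>(\Gamma+1)h$, then $\Delta_n(P)\ge1/2$, and the claims follow from $W_1(P,Q)\le\mathcal L_n(P)$. Assume otherwise, and let $\pi$ be an optimal plan from $P$ to $Q_n$.

Call a pair $(\tilde x,y)$ *short* if $|\tilde x-y|\le\sqrt\ell\,h$. The other pairs have expected mass at most $C\ell^{-1/2}$. For a short pair, let $x$ be the projection of $\tilde x$, and put $b=|\tilde x-x|$ and $a=(1-r/\tau)|x-y|$. By (3), $|\tilde x-y|^2\ge a^2+b^2$.

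Project the part of $P$ within distance $r$ of $\mathcal M$ onto $\mathcal M$, restrict it to $B_z$, apply $\Psi_z$, and multiply by $n$. This defines a deterministic measure $\mu_z$. Say that $z$ *retains* a short pair if $x,y\in B_z$ and $\Psi_z(y)\in\Pi_z$. Let $\pi_z$ be $n$ times the image of the retained pairs under $(\tilde x,y)\mapsto(\Psi_zx,\Psi_zy)$. Lemma 5 applies to $(\mu_z,\pi_z)$. Denote its parameters by $\eta_z$ and $\mathcal E_z$.

Define the weight

$$w(\tilde x,y)=v^{-1}\int\mathbb P(z\text{ retains the pair}\mid X_1,\dots,X_n)\,dz\in[0,1].$$

For a short pair, $|B_x\cap B_y|\ge(1-C\ell^{-1/2})v$. With Step 1, this gives $\mathbb E\int w\,d\pi\ge1-C\ell^{-1/2}$.

The integrals over $z$ of $\mu_z(\tilde B_z)$ and $|\tilde B_z|$ are at most $(1+Cr)nv$. The integral of the expected mass of $\pi_z$ is $nv\,\mathbb E\int w\,d\pi$. Hence $\int\eta_z\,dz\le C\ell^{-1/2}$. Lemma 5 and Jensen's inequality give $\int(\mathcal E_z)_-\,dz\le C\ell^{-1/16}=C\epsilon_n$.

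Now decompose the loss:

$$\mathcal L_n(P)=\underbrace{\mathbb E\int(1-w)|\tilde x-y|\,d\pi}_{\rm(I)}+\underbrace{\mathbb E\int w\,(|\tilde x-y|-a)\,d\pi}_{\rm(II)}+\underbrace{\mathbb E\int wa\,d\pi}_{\rm(III)}.$$

The first two terms are nonnegative. By (19),

$${\rm(III)}=(1+O(r))\,h\int q(z)^{1-1/d}(\alpha+\mathcal E_z)\,dz\ge(\Gamma-C\epsilon_n)h.$$

With Step 2, this proves the estimate for $\mathcal L_n(Q)$ and the lower bound on $\Delta_n(P)$.

**Step 4: The distance to $Q$.** Put $\Delta=\Delta_n(P)_++\epsilon_n$, which is now bounded. The decomposition shows that ${\rm(I)}+{\rm(II)}\le Ch\Delta$ and $\int(\mathcal E_z)_+\,dz\le C\Delta$. Since $b^2\le2|\tilde x-y|(|\tilde x-y|-a)$, Cauchy–Schwarz gives $\mathbb E\int wb\,d\pi\le Ch\sqrt\Delta$.

Let $\phi$ be deterministic and 1-Lipschitz. Since $\mathbb EQ_n=Q$,

$$\int\phi\,d(P-Q)=\mathbb E\int(\phi(\tilde x)-\phi(y))\,d\pi\le Ch\sqrt\Delta+\mathbb E\int w\,(\phi(x)-\phi(y))\,d\pi.$$

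Apply Lemma 5 in each chart to a Lipschitz extension of $\phi\circ\Psi_z^{-1}$. By (19) and the concavity of $\Phi$, the last term is at most

$$Ch\int\Phi\big(\eta_z+(\mathcal E_z)_+\big)\,dz\le Ch\,\Phi(\Delta).$$

Taking the supremum over $\phi$ completes the proof. ∎

### 4.2 Proof of Statistical Estimation Theory in Theorem 2

**Lemma 6.** *If $\mathcal P$ has entropy at most $N\in[1,n]$, then*
$$\mathbb E\sup_{P\in\mathcal P}|W_1(P,Q_n)-\mathcal L_n(P)|\le Ch\,(N/n)^{\frac12-\frac1d}.$$

*Proof.* At a cost of $2/n$, we may assume $\#\mathcal P\le e^N$. Choose $J$ with $2^{Jd}\asymp N$, and condition on the set of $\mathcal A_J$ containing each sample point. Moving one point within its set changes each loss by at most $C2^{-J}/n$. By McDiarmid's inequality, the largest deviation from the conditional means has expectation at most $C2^{-J}\sqrt{N/n}$.

The conditional means depend only on the counts $n_A$, $A\in\mathcal A_J$. Given two count vectors, couple the samples so that they share $\min(n_A,n_A')$ points in each $A$. By (4), the conditional means differ, simultaneously for all $P$, by at most

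$$\frac Cn\sum_{j\le J}2^{-j}\sum_{A\in\mathcal A_j}|n_A-n_A'|.$$

For independent count vectors this has expectation at most $C2^{J(d/2-1)}n^{-1/2}$. Both contributions have the stated order. ∎

*Proof of Theorem 2.* For any $P\in\mathcal P$, minimality gives

$$\mathbb EW_1(\hat P_n,Q_n)\le\mathcal L_n(P)\le\mathcal L_n(Q)+W_1(P,Q).\tag{20}$$

By Lemma 6,

$$\mathbb E\Delta_n(\hat P_n)\le h^{-1}\inf_{P\in\mathcal P}W_1(P,Q)+C(N/n)^{\frac12-\frac1d}.$$

Theorem 1 holds for every distribution, so it applies to each realization of $\hat P_n$. It also gives $(\Delta_n)_+\le\Delta_n+C\epsilon_n$. Take expectations and use the concavity of $\Phi$. ∎

*Proof of Corollary 1.* Take $J=\lceil h^{-1+\beta/d}\rceil$ in Lemma 7 of Appendix A, so that $J^d\asymp nh^\beta\asymp p^2$. The approximation error, divided by $h$, is at most $Ch^{\beta(1-(1+\beta)/d)}\le Ch^{\beta/3}$.

The class has $O(Lp^2)$ parameters, and its output is Lipschitz in them with constant at most $(C\kappa p)^{CL}$. Rounding the parameters gives $N\le Cp^2\log^3n\le Cnh^\beta\log^3n$. Finally, $\epsilon_n\le Ch^{\beta/64}$. The argument of $\Phi$ in Theorem 2 is thus at most $Ch^{\beta/64}$, which proves the claim with $c_0=1/(64\cdot1568)$. ∎

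### 4.3 Proof of Lower Bounds in Theorem 3

**Part (a).** We have $\Gamma>0$, because $\mathcal L_n(Q)\ge ch$. Fix a small $s>0$ and put $k=\lfloor sn\rfloor$. Take a $(\Gamma h/3)$-net of $\mathcal M$ with at most $Cn$ points. Let $\mathcal P_n$ consist of $Q$ and all measures

$$(1-k/n)Q+n^{-1}\textstyle\sum_{i\le k}\delta_{y_i}$$

with $y_i$ in the net. Counting multisets gives $\log\#\mathcal P_n\le Cns\log(e/s)\le\delta n$ for small $s$.

Round the first $k$ sample points to the net. By Theorem 1,

$$\mathbb EW_1(\hat P_n,Q_n)\le(1-k/n)\mathcal L_{n-k}(Q)+s\Gamma h/3=\Gamma h\big((1-s)^{1-1/d}+s/3+o(1)\big).$$

Since $(1-s)^{1-1/d}\le1-2s/3$, the triangle inequality gives

$$\mathbb EW_1(\hat P_n,Q)\ge\mathcal L_n(Q)-\mathbb EW_1(\hat P_n,Q_n)\ge(s/3-o(1))\Gamma h.$$

**Part (b).** Put $k=\lceil nt^{-d}\rceil$. Given the sample, draw $k$ independent pairs from an optimal plan between $Q$ and $Q_n$. Let $P$ and $P'$ be the empirical measures of their first and second coordinates.

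Then $P$ is independent of the sample, and $\mathbb EW_1(P,P')\le\mathcal L_n(Q)$. Also $P'$ is the empirical measure of $k$ draws from $Q_n$, so $\mathbb E|P'-Q_n|(\mathcal M)\le\sqrt{n/k}$. By (4) with $2^{-J}\asymp h$, we get $\mathbb EW_1(P',Q_n)\le Ch\sqrt{n/k}$.

Some realization of $P$ therefore satisfies $\Delta_n(P)\le Ct^{d/2}$. It has at most $k$ atoms, so $W_1(P,Q)\ge cth$.

**Part (c).** Let $P_s$ be the image of this $P$ under $x\mapsto(1-s)x$, where $0<s\le1/2$. For distinct unit vectors $x,y$,

$$|(1-s)x-y|=\sqrt{s^2+(1-s)|x-y|^2}\le(1-s/2)|x-y|+s^2/|x-y|.$$

For fixed $x$, the bound $\mathbb P(\min_i|x-X_i|\le r)\le Cnr^d$ gives $\mathbb E(\min_i|x-X_i|)^{-1}\le C/h$. Therefore

$$\mathcal L_n(P_s)\le\mathcal L_n(Q)-csh+Cs^2/h+Ct^{d/2}h.$$

Take $s=c'h^2$ and then $t=c''h^{4/d}$, with small constants. Then $\mathcal L_n(P_s)\le\mathcal L_n(Q)-ch^3$.

By McDiarmid's inequality, both empirical losses have standard deviation $O(n^{-1/2})$, which is $o(h^3)$ for $d\ge7$. The minimizer over $\{Q,P_s\}$ is thus $P_s$ with probability tending to one. Since $P_s$ has at most $k$ atoms, its error is at least $cth$, which has order $n^{-1/d-4/d^2}$. ∎

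### 4.4 Noisy Samples and Inexact Training

Noise changes the loss of every $P$ by at most $n^{-1}\sum_i|\xi_i|$, whose expectation is at most $\sqrt{V_\xi}$. Hence (20) holds with $2\sqrt{V_\xi}+\epsilon_{\rm opt}$ added on the right. The rest of the proof of Theorem 2 is unchanged.

## 5 Conclusion

In every dimension $d\ge3$, the exact Wasserstein loss identifies the data distribution below the sample spacing. A generator class with $o(n)$ bits that approximates the data distribution to accuracy $o(n^{-1/d})$ therefore learns it more accurately than the training set represents it. This requires no smoothing of the data, no restriction of the discriminator, and no regularity of the generator.

The entropy threshold is exact, but the polynomial gain is determined only up to an absolute constant in the exponent. Our value of $c_0$ is about $10^{-5}$, while Theorem 3 gives the upper limit 4 for general classes. The lower bounds use specially chosen classes, so the exact rate for the full ReLU class remains open.

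## A Deep ReLU Approximation of Histograms on Manifolds

Following Dahal et al., we use one latent coordinate to select a local piece of the distribution.

**Lemma 7.** *Suppose $\omega(t)\le At^\beta$ with $0<\beta\le1$, and $\sqrt n\le J^d\le n$. There is a generator $g$ of depth $O(\log n)$ and width $O(J^{d/2})$, with bounded parameters, such that $W_1(g_\sharp\rho,Q)\le CJ^{-1-\beta}$.*

*Proof.* Take a finite atlas and a subordinate smooth partition of unity. Place the chart domains as disjoint closed cubes inside $[0,1]^d$. This writes $Q=\varphi_\sharp(\tilde q\,dx)$, where $\varphi:[0,1]^d\to\mathbb R^D$ is one smooth map extending the parametrizations.

Let $\tilde q_J$ be the histogram of $\tilde q$ on cubes of side $1/J$. The assumption on $\omega$ gives $\|\tilde q-\tilde q_J\|_{L^1}\le CJ^{-\beta}$. This excess mass need only move within cubes, so

$$W_1\big(\varphi_\sharp(\tilde q_J\,dx),Q\big)\le CJ^{-1-\beta}.$$

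The histogram is the law of $a(x_1)+x_{2:d+1}/J$, where the step function $a$ selects the corner of a cube with the appropriate probability. Put $k=\lceil J^{d/2}\rceil$. Write $a=a_l\in[0,1]^d$ on $[t_l,t_{l+1})$ for $0\le l<k^2$, allowing empty intervals. With $\sigma$ the ReLU function, compute successively

$$u_i=\mathbf 1\{t_{ik}\le x_1<t_{(i+1)k}\},\qquad s_j=\sum_{i<k}u_it_{ik+j},\qquad v_j=\mathbf 1\{s_j\le x_1<s_{j+1}\}.$$

Then, coordinatewise,

$$a(x_1)=\sum_{j<k}\sigma\Big(\sum_{i<k}u_ia_{ik+j}+v_j-1\Big).$$

This uses width $O(k)$. Replace each threshold by a ramp of width at most $n^{-2}$, implemented with $O(\log n)$ doubling layers. The computation remains exact unless $x_1$ is within $n^{-2}$ of some $t_l$, which has probability $O(1/n)$. Clip the resulting point to $[0,1]^d$.

It remains to approximate $\varphi$. By Schmidt-Hieber (2020, Theorem 5), a $C^s$ function on $[0,1]^d$ is approximated uniformly within $C(K2^{-m}+K^{-s/d})$, for large $K$, by a ReLU network of depth $O(m)$ and width $O(K)$ with parameters bounded by one. Take $s=4d$, $K=\lceil n^{1/4}\rceil$ and $m=\lceil2\log_2n\rceil$ for each coordinate of $\varphi$. The composed network has the stated size and adds only $O(1/n)$ to the error. ∎
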